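# Inference on Latent Quantiles by Matching in Ordinary Smooth Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the asymptotic distribution of latent quantiles estimated by optimal-transport matching in the scalar deconvolution model. The error distribution is known and ordinary smooth of any order $\beta>1/2$, simulation noise is negligible, and the estimator uses no bandwidth or penalty. We assume regularity of the error characteristic function, a bounded latent density, and a lower bound on the hazard rates of the outcome. Wherever the latent density is positive and continuous, the estimator converges at the exact rate $N^{-1/(2\beta+1)}$. Its limit is determined by a random obstacle problem. The limit law is continuous and symmetric, and up to an explicit scale factor it depends only on $\beta$. We use it to construct confidence intervals with exact asymptotic coverage, which require neither a bias correction nor an estimate of the latent density.

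## 1 Introduction

This paper develops a distribution theory for estimation by matching in the deconvolution model. Building on Mallows (2007), Arellano and Bonhomme (2019) estimate latent distributions by minimizing the quadratic Wasserstein distance between the data and the outcomes that the model predicts. They prove consistency under bounds on the slopes of the latent quantile functions. Their simulations suggest that these bounds can be dropped, as if matching regularized the problem on its own. They leave rates of convergence and confidence sets open, and point out that inference would be possible given a polynomial rate and a continuous limit law.

We establish both properties in the model $Y=X_1+X_2$, where the distribution of the error $X_2$ is known. Its characteristic function decays like $c|\xi|^{-\beta}$ for some $\beta>1/2$, and the only restriction imposed in estimation is that $X_1$ has a probability distribution. Let $q$ be a quantile of $X_1$ at which the density $f_{X_1}$ is positive and continuous. Under the regularity and tail conditions of Section 2, the matching estimator $\widehat q$ satisfies

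$$
\left(\frac{c^2f_{X_1}(q)^2\,N}{f_Y(q)}\right)^{\frac1{2\beta+1}}(\widehat q-q)\ \overset{d}{\longrightarrow}\ \mathbb Q_\beta .
$$

The law of $\mathbb Q_\beta$ is continuous and symmetric, and depends only on $\beta$. Estimates of distinct quantiles are asymptotically independent. For Laplace errors, for example, the rate is $N^{-1/5}$.

The result gives a precise meaning to implicit regularization. Near each point, matching selects the scale at which the inverted sampling noise is as large as the latent density. The fitted distribution reveals enough about this scale to studentize $\widehat q$. We obtain confidence intervals in this way without estimating $f_{X_1}$.

The main difficulty is to localize the estimator. It has no closed form, all of its support points are determined jointly, and inverting a convolution is in general a nonlocal operation. We work with the Lagrange multiplier on the constraint that probabilities be non-negative. The multiplier is non-negative, and its integral against the true distribution is small. Where the true density is positive, this controls the multiplier in $L^1$. We show that this control passes from one scale to the next, down to the scale of the limit. The same inequality shows that the limit is unique.

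Iterating an energy inequality across scales is a classical idea in elliptic regularity. It is used in homogenization by Avellaneda and Lin (1987) and Armstrong and Smart (2016), and in optimal transport by Goldman, Huesmann and Otto (2021). Our multiplier is the analogue of the gradient function of Lindsay (1983). Studentizing a shape-constrained estimator by its own local geometry follows an idea of Deng, Han and Zhang (2021).

Our results concern matching when the errors are integrated out, or simulated a large number of times. They do not cover the version with only $N$ simulated outcomes, normal errors, or models with several unknown factor distributions.

Section 2 presents the model and reviews earlier work, and Section 3 defines the estimator. Section 4 gives its asymptotic distribution, Section 5 constructs confidence intervals, and Section 6 concludes. All theorems are proved in the appendix.

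## 2 The deconvolution model

Let $Y=X_1+X_2$, where $X_1$ and $X_2$ are independent. We write $F$ and $f$ for the cdf and density of $X_1$, $G$ and $p$ for those of $Y$, and $\varphi$ for the characteristic function of $X_2$.

**Assumption 1.**

*(i) (Errors) The function $\varphi$ is known, infinitely differentiable, and has no real zeros. For some $\beta>1/2$ and every $j\ge0$,*
$$|\varphi^{(j)}(\xi)|\le C_j(1+|\xi|)^{-\beta-j}.$$
*As $\xi\to+\infty$, $\xi^\beta\varphi(\xi)$ converges to a complex number of modulus $c>0$.*

*(ii) (Latent variable) $X_1$ has a bounded density $f$.*

*(iii) (Hazard rates) $p\ge c_0\,G(1-G)$ for some $c_0>0$.*

*(iv) (Sampling) $Y_1,\dots,Y_N$ are independent draws from $G$.*

Part (i) is the usual ordinary smoothness condition, imposed on all derivatives. It holds for exponential errors ($\beta=1$), symmetric or asymmetric Laplace errors ($\beta=2$), gamma errors with shape $\beta>1/2$, and independent sums and differences of these. It implies that $X_2$ has a density $g$ that is smooth except at zero. It therefore excludes uniform and beta errors.

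Part (iii) is Cheeger's inequality on the line. This inequality is preserved by products and Lipschitz maps (Bobkov and Houdré, 1997), so it holds for $Y$ whenever it holds for $X_1$ and $X_2$. It is satisfied by log-concave laws, by gamma laws, and by laws on a compact interval whose density is bounded away from zero.

**Smoothing methods.** Fan (1991) proves asymptotic normality of deconvolution kernel estimators. Hall and Lahiri (2008) and Dattner, Reiß and Trabs (2016) obtain rates for latent quantiles. These estimators depend on a bandwidth, and confidence intervals based on them must account for smoothing bias.

**Minimum distance methods.** Rigollet and Weed (2019) study minimum Wasserstein deconvolution and obtain a logarithmic global rate. Rousseau and Scricciolo (2023) and Scricciolo (2026) obtain polynomial Wasserstein rates for other estimators under ordinary smooth errors. These are results on global risk, and they do not give pointwise limit laws.

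**Shape-constrained methods.** Pointwise limit laws are known for particular errors. Examples are uniform and exponential deconvolution (Groeneboom and Wellner, 1992; Jongbloed, 1998), and certain estimators for error densities with a jump at the origin (van Es, Jongbloed and van Zuijlen, 1998; Jongbloed and van der Meulen, 2009). The closest earlier theory concerns convex functions (Groeneboom, Jongbloed and Wellner, 2001) and $k$-monotone densities (Balabdaoui and Wellner, 2007). It proceeds by bounding the gaps between the knots of a spline, and for general $k$ the latter paper relies on a conjecture about spline interpolation. Our argument does not use splines, and $\beta$ need not be an integer. We are not aware of an earlier pointwise limit law for an unsmoothed deconvolution estimator that covers all orders $\beta>1/2$.

## 3 Estimation by matching

Let $G_N$ be the empirical cdf of the outcomes, and let $W_2$ be the quadratic Wasserstein distance. A candidate latent cdf $H$ predicts the outcome cdf $H*g$. A *matching estimator* is a cdf $\widehat F$ such that

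$$
W_2^2(\widehat F*g,\,G_N)\le\min_H W_2^2(H*g,\,G_N)+O_p(N^{-2}),\tag{1}
$$

where $H$ ranges over all cdfs with a finite second moment. The minimum is attained, since minimizing sequences are tight and $W_2$ is lower semicontinuous. The problem is convex in $H$. We estimate $q(\tau)=F^{-1}(\tau)$ by
$$\widehat q(\tau)=\inf\{x:\widehat F(x)\ge\tau\}.$$

**Pseudo-observations.** The simulated estimator of Arellano and Bonhomme (2019), without slope constraints, satisfies (1) when the simulation is large enough. Take $n$ ordered pseudo-observations in $[-\overline C,\overline C]$, add an independent draw from $g$ to each, and match $n/N$ of the sums to each $Y_i$.

For fixed $N$ and $\overline C$, the simulated criterion converges to the exact one as $n\to\infty$, uniformly in the pseudo-observations. To see this, cut the ordered vector into $m$ blocks of nearly equal length. Making it constant on each block moves both predicted distributions by $O(\overline C/\sqrt m)$ in $W_2$, and within each block the empirical law of the draws converges to that of $X_2$. Moreover, equally weighted finite distributions are dense for $W_2$. Hence (1) holds if, for each $N$, first $\overline C$ and then $n$ are chosen large enough.

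## 4 Asymptotic distribution

### 4.1 The limit problem

Write $\widehat\psi(\xi)=\int e^{i\xi t}\psi(t)\,dt$ for the Fourier transform of a test function, and let $|D|^\gamma$ be the operator that multiplies it by $|\xi|^\gamma$. Let $\mathbb W$ be the centered stationary Gaussian tempered distribution with

$$
\operatorname{Var}\langle\mathbb W,\psi\rangle=\frac1{2\pi}\int|\xi|^{2\beta-2}|\widehat\psi(\xi)|^2\,d\xi .\tag{2}
$$

Thus $\mathbb W$ is white noise when $\beta=1$, and the derivative of white noise when $\beta=2$.

We look for a non-decreasing right-continuous function $\mathbb F$ and a continuous function $v$ on the real line such that

$$
\mathbb F=t+\mathbb W-|D|^{2\beta}v',\qquad v\ge0,\qquad\int v\,d\mathbb F=0.\tag{3}
$$

The first equality is in the sense of distributions. In local coordinates, $t+\mathbb W$ is what inverting the convolution without regularization would give. The multiplier $v$ corrects it to a monotone function, which increases only where $v$ vanishes. This is an obstacle problem of order $2\beta+2$.

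We also need a growth condition. Fix a number $b$ with
$$1<b<\min\{2,\ \beta+\tfrac12\}.$$
Fix a smooth even function $\chi$, non-increasing in $|t|$, that equals one on $[-1,1]$ and zero outside $[-2,2]$. Let $\chi_\rho(t)=\chi(t/\rho)$. We require

$$
\sup_{\rho\ge1}\ \rho^{-1-b}\Big(\|\chi_\rho v\|_1+\big\||D|^{\beta+1}(\chi_\rho v)\big\|_2^2\Big)<\infty.\tag{4}
$$

**Theorem 1.** *Let $\beta>1/2$. Almost surely, (3)–(4) has a solution, $\mathbb F$ is unique, and the support of $d\mathbb F$ has Lebesgue measure zero. The process $\mathbb F(t)-t$ is stationary. The variable*
$$\mathbb Q_\beta=\inf\{t:\mathbb F(t)\ge0\}$$
*is finite, and its distribution is continuous and symmetric about zero.*

### 4.2 Latent quantiles

We call $\tau\in(0,1)$ *regular* if $f$ is positive and continuous at $q=q(\tau)$. In that case $p(q)>0$, as we check in the appendix, and we define

$$
h_N(\tau)=\left(\frac{p(q)}{c^2f(q)^2N}\right)^{\frac1{2\beta+1}}.\tag{5}
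$$

**Theorem 2.** *Let Assumption 1 hold, let $\widehat F$ satisfy (1), and let $\tau$ be regular. Then*

$$
\frac{\widehat q(\tau)-q}{h_N(\tau)}\overset d\longrightarrow\mathbb Q_\beta
\qquad\text{and}\qquad
\frac{\widehat F(q)-F(q)}{f(q)\,h_N(\tau)}\overset d\longrightarrow\mathbb Q_\beta .
$$

*For finitely many distinct regular values of $\tau$, the normalized quantile estimators converge jointly to independent copies of $\mathbb Q_\beta$.*

In particular, the law of $\mathbb Q_\beta$ does not depend on $b$ or $\chi$. Since this law is continuous, the rate is exact.

To see where (3) comes from, let $d(y)$ be the displacement from a predicted outcome $y$ to its match in the data. Let $M$ be the operator that maps an outcome cdf to the corresponding latent density. The first-order conditions give a function $V\ge0$ that vanishes on the support of $d\widehat F$ and satisfies $M^*V=d$. Since matching equates ranks, $\widehat F*g-G_N$ is close to $p\,d$. Informally, then,

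$$
d\widehat F\approx f+M(G_N-G)+M(p\,M^*V).
$$

At the scale $h_N$, these three terms become the derivatives of the three terms in (3). The proof has to show that $V$ is tight at this scale, and that distant observations have no effect in the limit.

**Remark: the rate.** Theorem 2 uses no smoothness of $f$ beyond continuity at one point. For densities with Hölder smoothness $s>0$, the minimax rate for quantiles is $N^{-(s+1)/(2s+2\beta+1)}$ (Dattner, Reiß and Trabs, 2016), and our rate is the value at $s=0$. The theorem also shows that unpenalized matching does not converge faster when $f$ is smoother.

## 5 Confidence intervals

The scale (5) involves $f(q)$, which is harder to estimate than $q$ itself. However, $f(q)^2h_N^{2\beta+1}$ involves only the density of the observed outcome. This quantity is a squared probability times a length to the power $2\beta-1$, which suggests the following construction.

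Write $\widehat q=\widehat q(\tau)$, and let $\widehat\mu$ be the measure with cdf $\widehat F$. Let $\widehat p$ be any consistent estimator of $p(q)$, such as an ordinary kernel density estimate evaluated at $\widehat q$. Define

$$
\widehat\lambda=\inf\Big\{\ell>0:\ \ell^{2\beta-1}\,\widehat\mu\big([\widehat q-\ell,\widehat q+\ell]\big)^2\ge\frac{\widehat p}{c^2N}\Big\}.
$$

The expression on the left of the inequality is monotone in $\ell$, so $\widehat\lambda$ can be found by bisection. With $\mu=d\mathbb F$, the limit counterparts are

$$
\lambda(t)=\inf\big\{\ell>0:\ \ell^{2\beta-1}\mu([t-\ell,t+\ell])^2\ge1\big\},
\qquad
\mathbb T_\beta=\frac{\mathbb Q_\beta}{\lambda(\mathbb Q_\beta)}.
$$

**Theorem 3.** *Under the conditions of Theorem 2, and if $\widehat p\to p(q)$ in probability,*
$$(\widehat q-q)/\widehat\lambda\overset d\longrightarrow\mathbb T_\beta .$$
*The distribution of $\mathbb T_\beta$ is continuous and depends only on $\beta$. If $t_{1-a}$ is the $(1-a)$-quantile of $|\mathbb T_\beta|$, with $0<a<1$, then*

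$$
\Pr\big(\widehat q-t_{1-a}\widehat\lambda\le q\le\widehat q+t_{1-a}\widehat\lambda\big)\longrightarrow1-a .
$$

*The length of the interval is $O_p(N^{-1/(2\beta+1)})$.*

We do not tabulate the critical values. By the theorem, they can be simulated once for each $\beta$ from large samples of any one design, such as uniform $X_1$ and gamma $X_2$.

**Dispersion and skewness.** By joint convergence and the delta method, Theorem 2 also gives the limit laws of the dispersion $P_{90}-P_{10}$ and of the Bowley–Kelley skewness of $X_1$, provided the quantiles involved are regular. Each limit is a non-trivial linear combination of independent copies of $\mathbb Q_\beta$, so it is continuous. Subsampling at the known rate (Politis and Romano, 1994) is therefore valid for these measures.

## 6 Conclusion

In scalar deconvolution with known ordinary smooth errors, and under Assumption 1, matching needs no penalty to deliver a polynomial rate, a symmetric limit law and valid confidence intervals. Two questions remain open. One is the limit when the number of simulated outcomes is comparable to the sample size, in which case the criterion is no longer convex. The other is the extension to factor models with several unknown distributions.

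---

# APPENDIX

## A Proofs

### A.1 Notation and kernel bounds

Let $k=\beta+1$, $\alpha=b/2$ and $\kappa=k-\alpha$. The choice of $b$ gives
$$\tfrac12<\alpha<\min\{1,\beta\},\qquad b<k-\tfrac12 .$$
Constants $C$ do not depend on $N$, $h$, $\rho$ or $R$. The *symbol* of a convolution operator is its Fourier multiplier. A star denotes the adjoint, $D$ denotes differentiation, and $H^s$ is the usual Sobolev space.

Let $L$ have symbol $1/\varphi$, and let $M=DL$. For $0<h\le1$, let $L_h$ have symbol $\ell_h(\xi)=ch^\beta/\varphi(\xi/h)$, and let $M_h=DL_h$. As $h\to0$, $\ell_h$ converges pointwise to a symbol $\ell_0$ that is homogeneous of degree $\beta$ and has modulus $|\xi|^\beta$. This defines $L_0$ and $M_0$. Everything we prove for $h=0$ also holds with $L_0$ replaced by $|D|^\beta$. By Assumption 1(i), for $0\le h\le1$,

$$
|\ell_h^{(j)}(\xi)|\le C_j(h+|\xi|)^{\beta-j},\qquad|\ell_h(\xi)|\ge|\xi|^\beta/C .
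$$

**Kernels.** Suppose that a symbol satisfies $|m^{(j)}(\xi)|\le C_j(h+|\xi|)^{\gamma-j}$ for all $j$, with $\gamma>0$. Then, uniformly in $h\in[0,1]$, its kernel $K$ satisfies

$$
|K(t)|\le C|t|^{-\gamma-1}\quad(t\ne0),\qquad|K*\psi(t)|\le C_\psi(1+|t|)^{-\gamma-1}\tag{A1}
$$

for every Schwartz function $\psi$. For the first bound when $h|t|\le1$, cut the symbol smoothly at $|\xi|=1/|t|$, bound the low frequencies directly, and integrate the rest by parts more than $\gamma+1$ times. When $h|t|>1$, integrate the whole symbol by parts. The second bound follows because $m\widehat\psi$ is integrable and satisfies the same estimates as $m$. We apply (A1) to $L_h$, $M_h$ and $M_hL_h^*$, whose orders are $\beta$, $k$ and $2\beta+1$.

Integration by parts also shows that $g$ and the kernel of $M$ are smooth away from zero, and that all their derivatives decrease rapidly at infinity.

**The outcome density.** A dyadic decomposition of $\varphi$ gives $g=\sum_{j\ge0}g_j$, with $\|g_j\|_1\le C2^{-j\beta}$ and $\|g_j'\|_1\le C2^{j(1-\beta)}$. Hence $\|g(\cdot+y)-g\|_1\le C|y|^\alpha$. So $p=f*g$ is bounded and $\alpha$-Hölder.

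Zero belongs to the support of $g$, since otherwise $g$ and $\varphi$ would be Schwartz functions. Therefore $p(q)>0$ whenever $f$ is positive and continuous at $q$.

### A.2 Three deterministic lemmas

Given $h\in[0,1]$ and a function $v$, write
$$w=M_h^*v,\qquad u_\rho=M_h^*(\chi_\rho v).$$
For $R\ge1$ and any function $y$, define

$$
[y]_R^2=\sup_{\rho\ge R}\frac{\int\chi_\rho y^2}{\rho^{1+b}},\qquad
A_R=\sup_{\rho\ge R}\frac{\int\chi_\rho|v|}{\rho^{1+b}},\qquad
S_R^2=\sup_{\rho\ge R}\frac{\|u_\rho\|_2^2}{\rho^{1+b}} .
$$

We call $v$ *admissible* if $A_1$ and $S_1$ are finite and, when $h>0$, $v$ vanishes for $|t|>1/(2h)$. For $h=0$ this is condition (4). By (A1) and $b<k$, $w$ is then well defined and locally square integrable.

**Lemma A1.** *Let $v$ be admissible. Then $[w]_1<\infty$, and*

$$
S_R\le C\big([w]_R+R^{-\kappa}A_R\big).\tag{A2}
$$

*For every $\theta>0$ there is $C_\theta$ such that, for all $\rho\ge R\ge1$ and all $y$ with $[y]_R<\infty$,*

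$$
\rho^{-1-b}\,|\langle u_\rho-\chi_\rho w,\ y\rangle|\le\big(\theta[w]_R+C_\theta R^{-\kappa}A_R\big)[y]_R .\tag{A3}
$$

*Proof.* We first show that

$$
\|u_\rho-\chi_\rho w\|_2\le\theta\|u_{4\rho}\|_2+C_\theta\,\rho^{-k-1/2}\int|v(t)|\,(1+|t|/\rho)^{-k-1}dt .\tag{A4}
$$

If $h\rho>1$, then $u_\rho-\chi_\rho w=(1-\chi_\rho)w$, and (A4) follows from (A1) and the support condition.

If $h\rho\le1$, rescaling by $\rho$ replaces $M_h$ by $M_{h\rho}$, so we may take $\rho=1$. With $v_0=\chi_4v$,

$$
u_1-\chi w=\big\{M_h^*(\chi v_0)-\chi M_h^*v_0\big\}-\chi M_h^*(v-v_0).
$$

By (A1), the last term has $L^2$ norm at most $C\int|v|(1+|t|)^{-k-1}$. The symbol $m$ of $M_h^*$ satisfies
$$|m(\xi)-m(\eta)|\le C(1+|\xi-\eta|)^k(1+|\eta|)^{k-1}.$$
Taking Fourier transforms and using Young's inequality, the term in braces has norm at most $C\|v_0\|_{H^{k-1}}$. Now use $|m(\xi)|\ge|\xi|^k/C$ at high frequencies and $|\widehat v_0|\le\|v_0\|_1$ at low frequencies. This bounds $C\|v_0\|_{H^{k-1}}$ by $\theta\|M_h^*v_0\|_2+C_\theta\|v_0\|_1$, and proves (A4).

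Since $b<k$, summing over dyadic intervals bounds the integral in (A4) by $C\rho^{1+b}A_R$. After renaming $\theta$, we obtain

$$
\rho^{-(1+b)/2}\|u_\rho-\chi_\rho w\|_2\le\theta S_R+C_\theta R^{-\kappa}A_R\qquad(\rho\ge R).\tag{A5}
$$

As $\chi_\rho\le\chi_{2\rho}^2$, this shows that $[w]_1$ is finite. Taking $\theta=1/2$ gives (A2).

For (A3), split the integral at $|t|=4\rho$. On $|t|\le4\rho$, use the Cauchy–Schwarz inequality, (A5) and (A2). On $|t|>4\rho$, we have $\chi_\rho w=0$ and $|u_\rho(t)|\le C\rho^{1+b}A_R|t|^{-k-1}$, while
$$\int_{|t|>4\rho}|t|^{-k-1}|y|\le C\rho^{-\kappa}[y]_R .\qquad∎$$

The next lemma provides the localization.

**Lemma A2.** *Let $v\ge0$ be admissible, with $v\in L^1$ and $w\in L^2$. Suppose that a function $z$ and a number $Z\ge1$ satisfy*

$$
\tfrac12\int\chi_\rho v+\langle u_\rho,\ w+z\rangle\le0\qquad\text{for all }\rho\ge1,\tag{A6}
$$

$$
[z]_R\le Z+\tfrac1{100}[w]_R\qquad\text{for all }R\ge1.\tag{A7}
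$$

*Then $A_1$, $S_1$ and $[w]_1$ are bounded by a constant that depends on $Z$, but not on $h$, $v$ or $z$.*

*Proof.* Rewrite (A6) as

$$
\tfrac12\int\chi_\rho v+\int\chi_\rho w^2\le-\int\chi_\rho wz-\langle u_\rho-\chi_\rho w,\ w+z\rangle .
$$

Divide by $\rho^{1+b}$, apply (A3) with $\theta=1/100$, and take the supremum over $\rho\ge R$. This gives

$$
\max\{\tfrac12A_R,\ [w]_R^2\}\le[w]_R[z]_R+\big(\tfrac1{100}[w]_R+CR^{-\kappa}A_R\big)\big([w]_R+[z]_R\big).
$$

By (A7), the right-hand side is at most $\frac1{10}[w]_R^2+CZ^2+CR^{-2\kappa}A_R^2$. Hence $E(R)=A_R+[w]_R^2$ satisfies, for some constant $C_1$,

$$
E(R)\le C_1Z^2+C_1R^{-2\kappa}E(R)^2 .\tag{A8}
$$

From the definitions, $E(R')\le(R/R')^{1+b}E(R)$ for $1\le R'\le R$. Also $E(R)\to0$ as $R\to\infty$, because $v\in L^1$ and $w\in L^2$.

Let $\overline E=2^{2+b}C_1Z^2$, and choose $R_0\ge1$ with $C_1R_0^{-2\kappa}\overline E\le1/2$. Suppose that $R\ge2R_0$ and $E(R)\le\overline E$. Then (A8) gives $E(R)\le2C_1Z^2$, and so $E(R/2)\le\overline E$. Starting from $R=2^jR_0$ with $j$ large and descending, we obtain $E(R_0)\le\overline E$. Thus $E(1)\le R_0^{1+b}\overline E$, and (A2) bounds $S_1$. ∎

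**Lemma A3.** *For a given tempered distribution $\mathbb W$, any two solutions $(\mathbb F_1,v_1)$ and $(\mathbb F_2,v_2)$ of (3)–(4) have $\mathbb F_1=\mathbb F_2$.*

*Proof.* Take $h=0$, $L_0=|D|^\beta$ and $v=v_1-v_2$. Let $\psi$ be smooth with compact support.

As $r\to\infty$, (A1) gives $u_r-w=O(r^{b-k})$ uniformly on $|t|\le r/2$. Also $\|u_r\|_2=O(r^{(1+b)/2})$. Since $L_0^*\psi=O(|t|^{-\beta-1})$ and $b<2\beta$, it follows that $\langle u_r,L_0^*\psi\rangle\to\langle w,L_0^*\psi\rangle$. On the other hand,

$$
\langle u_r,L_0^*\psi\rangle=\langle\chi_rv,\ |D|^{2\beta}\psi'\rangle\longrightarrow\langle\mathbb F_1-\mathbb F_2,\ \psi\rangle .
$$

So $\mathbb F_1-\mathbb F_2=L_0w$, and $\int\psi\,d(\mathbb F_1-\mathbb F_2)=\langle M_0^*\psi,w\rangle$.

By mollification and (A1), the last identity extends to $\psi=\chi_\rho v$, which is continuous, compactly supported and in $H^k$. Therefore

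$$
\langle u_\rho,w\rangle=-\int\chi_\rho v_1\,d\mathbb F_2-\int\chi_\rho v_2\,d\mathbb F_1\le0 .
$$

Now (A3) with $y=w$ and $\theta=1/2$ gives $[w]_R\le CR^{-\kappa}A_1$. Hence
$$\int\chi_Rw^2\le CA_1^2R^{1+2b-2k},$$
which tends to zero as $R\to\infty$ because $b<k-1/2$. So $w=0$ and $\mathbb F_1=\mathbb F_2$. ∎

### A.3 The estimator in local coordinates

Until the last paragraph of Section A.4, $\widehat F$ is an exact minimizer. Shift $X_1$ and $Y$ so that $q=0$. Write

$$f_0=f(0),\qquad p_0=p(0),\qquad h=h_N(\tau),$$
$$\widehat G=\widehat F*g,\qquad e=\widehat G-G,\qquad U=G_N-G .$$

Fix $\delta\in(0,1/4]$ such that $f\ge f_0/2$ and $p\ge p_0/2$ on $[-5\delta,5\delta]$, and let $I=[-4\delta,4\delta]$. We write $X_N\prec x_N$ if $X_N=O_p(N^\epsilon x_N)$ for every $\epsilon>0$. The bounds below hold uniformly over the choice of minimizer.

**Sampling bounds.** By Assumption 1(iii), $Y$ is a Lipschitz function of a logistic variable. For a log-concave law on the line, the expected squared $W_2$ distance to the empirical law is $O(\log N/N)$ (Bobkov and Ledoux, 2019, Section 6). Hence
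$$W_2^2(G,G_N)\prec N^{-1},\qquad\max_i|Y_i|\prec1 .$$
Also $\|U\|_\infty=O_p(N^{-1/2})$. Since $p$ is bounded, Bernstein's inequality and a union bound over the grid $G^{-1}(j/N)$ show that, with probability tending to one,

$$
|U(y')-U(y)|\le C\sqrt{\frac{|y'-y|\log N}{N}}+\frac{C\log N}N\qquad\text{for all }y,y'.\tag{A9}
$$

**First-order conditions.** For any cdf $\widetilde G$ with a finite second moment, integrating over the region between the two graphs gives

$$
J(\widetilde G):=\tfrac12W_2^2(\widetilde G,G_N)=\int\!\!\int_{G_N(y)}^{\widetilde G(y)}\big(G_N^{-1}(s)-y\big)\,ds\,dy .\tag{A10}
$$

The inner integral is convex in $\widetilde G(y)$. Let $\mathcal T$ be the set of measurable maps $T$ with values in $[\min_iY_i,\max_iY_i]$ such that
$$G_N(T(y)-)\le\widehat G(y)\le G_N(T(y)).$$
This set is convex and weak-star compact in $L^\infty$. By dominated convergence, the derivative of $J$ at $\widehat G$ in the direction $\widetilde G-\widehat G$ is

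$$\max_{T\in\mathcal T}\int(T(y)-y)\big(\widetilde G(y)-\widehat G(y)\big)\,dy .$$

It is non-negative for every $\widetilde G=H*g$. The integral is affine in each of $T$ and $H$, and weak-star continuous in $T$. By the minimax theorem (Sion, 1958), a single $T\in\mathcal T$ makes it non-negative for all $H$. For this $T$, define

$$
d(y)=T(y)-y,\qquad V(x)=\int d(y)\big(\Pr(X_2\le y-x)-\widehat G(y)\big)\,dy .
$$

Taking $H$ to be a point mass shows that $V\ge0$. By Fubini's theorem, $\int V\,dH=\int d\cdot(H*g-\widehat G)$. Finally, $V'(x)=-\int d(y)g(y-x)\,dy$. Together with the convexity of $J$, these facts give

$$
V\ge0,\qquad\int V\,d\widehat F=0,\qquad M^*V=d,\qquad\int Vf\le J(G)\prec N^{-1}.\tag{A11}
$$

**Global bounds.** Since $J(\widehat G)\le J(G)$, the triangle inequality gives $W_2^2(\widehat G,G)\prec N^{-1}$. In particular, $\|e\|_\infty=o_p(1)$. Formula (A10), with $G$ in place of $G_N$, gives $\|e\|_2^2\le\|p\|_\infty W_2^2(\widehat G,G)$.

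The observations are almost surely distinct, so the definition of $\mathcal T$ implies

$$
e(y)=G(y+d(y))-G(y)+U(y+d(y))+O(1/N).\tag{A12}
$$

As $p$ is bounded below near $I$, with probability tending to one we have $|d|\le C(|e|+\|U\|_\infty+1/N)$ on $I$. Thus

$$
\|e\|_2+\|d\|_{L^2(I)}\prec N^{-1/2},\qquad\sup_I|d|=o_p(1),\qquad\|V\|_{L^1(I)}\prec N^{-1}.\tag{A13}
$$

**Removing the distant part of the multiplier.** Let $d_1=M^*(\chi_\delta V)$ and $d_2=d-d_1$. We claim that

$$
\|\chi_\delta V\|_{H^k}+\|d_1\|_2\prec N^{-1/2},\qquad\|d_2\|_{C^1[-\delta/2,\delta/2]}\prec N^{-1/2}.\tag{A14}
$$

On a fixed interval, we have the interpolation inequality
$$\|u\|_{C^j}\le C\|u\|_{L^1}^{1-\vartheta}\|u\|_{C^n}^{\vartheta},\qquad\vartheta=\frac{j+1}{n+1}.$$
Hence, if $\|u\|_{L^1}\prec N^{-1/2}$ and $\|u\|_{C^n}\prec1$ for every $n$, then $\|u\|_{C^j}\prec N^{-1/2}$ for every $j$.

Note that $|d(y)|\le|y|+\max_i|Y_i|$. With the formula for $V'$ and (A13), this gives $\sup_xV(x)/(1+x^2)\prec1$.

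Write $V=V_1+V_2$, where $V_1(0)=0$ and $V_1'(x)=-\int_Id(y)g(y-x)\,dy$. The decay of $\varphi$ gives
$$\|V_1'\|_{H^\beta}\le C\|d\|_{L^2(I)}\prec N^{-1/2}.$$
On $[-2\delta,2\delta]$, every $C^n$ norm of $V_2$ is $\prec1$, because $g$ is smooth and rapidly decreasing away from zero. The $L^1$ norm of $V_2=V-V_1$ on this interval is $\prec N^{-1/2}$. Interpolation now gives the first part of (A14).

Likewise, on $[-\delta/2,\delta/2]$ every $C^n$ norm of $d_2=M^*((1-\chi_\delta)V)$ is $\prec1$, and the $L^1$ norm of $d_2=d-d_1$ is $\prec N^{-1/2}$. This gives the second part.

**Rescaling.** Let $\sigma=(p_0h/N)^{1/2}$. By (5), $\sigma=cf_0h^k$. Define

$$
\mathbb F_N(t)=\frac{\widehat F(ht)-\tau}{f_0h},\qquad
v_N(t)=\frac{p_0f_0}{\sigma^2}(\chi_\delta V)(ht),\qquad
B_N(t)=\frac{U(ht)-U(0)}\sigma .
$$

The function $v_N$ is non-negative and admissible, and $w_N=M_h^*v_N=p_0\,d_1(h\,\cdot)/\sigma$. Define a constant $r_N$ and a function $z_N$ by

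$$
r_N=\frac{p_0d_2(0)+U(0)}\sigma,\qquad\frac{e(ht)}\sigma=r_N+w_N(t)+z_N(t).
$$

Then $|r_N|\prec h^{-1/2}$. Since $\widehat F-F=Le$,

$$
\mathbb F_N=\frac{F(h\,\cdot)-\tau}{f_0h}+ch^\beta r_N+L_h(w_N+z_N).\tag{A15}
$$

The first term converges to $t$ locally uniformly. The second is $o_p(1)$, because $\beta>1/2$.

**Verifying (A6).** Differentiate (A15) and integrate against $\chi_\rho v_N$. This is justified by mollification, since $\chi_\rho v_N\in H^k$ has compact support and $w_N+z_N$ is an $L^2$ function plus a constant. By (A11), $\int\chi_\rho v_N\,d\mathbb F_N=0$. As $f(ht)/f_0\ge1/2$ on the support of $v_N$, we obtain (A6).

**Verifying (A7).** We have $\sqrt{|d|\log N/N}\le h^\alpha|d|+h^{-\alpha}\log N/N$. So (A9), (A12) and the Hölder continuity of $p$ give, on $I$,

$$
|e-p_0d-U|\le C|d|\big(|y|^\alpha+h^\alpha+|d|^\alpha\big)+Ch^{-\alpha}\frac{\log N}N .
$$

Since $2\alpha<\beta+1/2$, we have $h^{-\alpha}/N\le CN^{-1/2}h^\alpha$. Also $N^{-1/2}\le Ch$. Substituting $d=d_1+d_2$ and using (A13) and (A14), we find, for $|y|\le\delta/2$,

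$$
|e-p_0d_1-p_0d_2(0)-U|\le\big(C|y|^\alpha+o_p(1)\big)|d_1|+\Theta_NN^{-1/2}(h+|y|)^\alpha,
$$

where $\Theta_N\prec1$. Fix $\gamma$ with $2/(1+b)<\gamma<1$. Divide by $\sigma$ and use $\alpha>1/2$. For some $\epsilon_N=o_p(1)$,

$$
|z_N(t)-B_N(t)|\le\epsilon_N\big(|w_N(t)|+(1+|t|)^\alpha\big)\qquad\text{for }|t|\le2h^{-\gamma}.\tag{A16}
$$

At larger scales we use the global bounds. By (A13) and (A14), $\|z_N+r_N\|_2^2\prec h^{-2}$. Therefore

$$
\sup_{\rho\ge h^{-\gamma}}\rho^{-1-b}\int\chi_\rho z_N^2\ \prec\ h^{\gamma(1+b)-2}+h^{\gamma b-1}.
$$

Both exponents are positive. Combining this with (A16) gives, uniformly in $R\ge1$,

$$
[z_N]_R\le[B_N]_1+o_p(1)\big(1+[w_N]_R\big).\tag{A17}
$$

### A.4 Convergence to the limit problem

**The noise.** On compact intervals, the local empirical process $B_N$ converges in law to a two-sided standard Brownian motion $B$. Since $\mathbb EB_N(t)^2\le C|t|$ and $b>1$, the convergence also holds in
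$$\mathcal H=L^2\big((1+|t|)^{-1-b}dt\big).$$
The norm of $\mathcal H$ dominates $[\,\cdot\,]_1$ up to a constant.

By Skorokhod's theorem, we may construct the samples on one probability space so that $B_N\to B$ in $\mathcal H$ almost surely. Every subsequence has a further subsequence along which, almost surely, the $o_p(1)$ terms above vanish and the events of probability tending to one eventually hold. We work along such a subsequence, at a fixed point of the probability space.

**Compactness.** By (A17), Lemma A2 applies for large $N$ with a fixed $Z$. Hence $v_N$ is bounded in $H^k$ on compact intervals. Along a further subsequence, it converges locally uniformly to some $v\ge0$. The limit satisfies (4), by Fatou's lemma applied to $\chi_\rho v_N$ and to its Fourier transform.

Since $[w_N]_1$ is bounded, (A16) shows that $z_N\to B$ locally in $L^2$. By (A17), $[z_N]_1$ is bounded.

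**Identifying the limit.** For $\psi$ smooth with compact support,

$$
\langle L_h(w_N+z_N),\psi\rangle=\langle v_N,\ M_hL_h^*\psi\rangle+\langle z_N,\ L_h^*\psi\rangle .
$$

The functions $M_hL_h^*\psi$ and $L_h^*\psi$ converge uniformly to $|D|^{2\beta}\psi'$ and $L_0^*\psi$. By (A1), they are bounded by $C(1+|t|)^{-2\beta-2}$ and $C(1+|t|)^{-\beta-1}$. Because $b<2\beta$, the tails of both integrals are uniformly small. So (A15) gives, in the sense of distributions,

$$
\mathbb F_N\longrightarrow\mathbb F:=t+L_0B-|D|^{2\beta}v' .
$$

A distributional limit of non-decreasing functions is a non-decreasing function. The convergence then holds at its continuity points, and $d\mathbb F_N\to d\mathbb F$ vaguely. Passing to the limit in $\int\chi_\rho v_N\,d\mathbb F_N=0$ gives $\int v\,d\mathbb F=0$.

Thus $(\mathbb F,v)$ solves (3)–(4) with $\mathbb W=L_0B$. Since $\int L_0^*\psi=0$, integration by parts and Plancherel's identity show that $L_0B$ has the variance (2).

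By Lemma A3, $\mathbb F$ does not depend on the subsequences. On our probability space, therefore,

$$
\mathbb F_N\to\mathbb F\quad\text{locally in }L^1,\text{ in probability.}\tag{A18}
$$

The conditions (3)–(4) are Borel in $(\mathbb W,\mathbb F,v)$, so uniqueness makes $\mathbb F$ almost surely a measurable function of $\mathbb W$. Its law is thus determined by (2).

**Approximate minimizers.** Let $\widetilde F$ satisfy (1), and put $\widetilde G=\widetilde F*g$. By (A9) and the boundedness of $p$,
$$G_N^{-1}(s')-G_N^{-1}(s)\ge\frac{s'-s}C-\frac{C\log N}N\qquad(s<s').$$
Using this bound in (A10), and the optimality of $\widehat G$, we obtain

$$
J(\widetilde G)-J(\widehat G)\ \ge\ J(\widetilde G)+J(\widehat G)-2J\Big(\frac{\widetilde G+\widehat G}2\Big)\ \ge\ \frac1C\int\Big(|\widetilde G-\widehat G|-\frac{C\log N}N\Big)_+^2 .
$$

The left-hand side is $O_p(N^{-2})$. So $y_N=(\widetilde G-\widehat G)(h\,\cdot)/\sigma$ satisfies

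$$[y_N]_1^2=O_p\Big(\frac1{Nh^2}+\frac{\log^2N}{Nh}\Big)=o_p(1).$$

The rescaled versions of $\widetilde F$ and $\widehat F$ differ by $L_hy_N$, which tends to zero as a distribution by (A1). Hence (A18) holds for every matching estimator.

### A.5 Proof of Theorem 1

**Existence and uniqueness.** Uniqueness is Lemma A3. Existence follows from Section A.4, applied to uniform $X_1$ and gamma errors of shape $\beta$.

**Stationarity and symmetry.** Condition (4) is invariant under translations. Indeed, for $\rho\ge|x|$ we have $\chi_\rho(\cdot-x)v=\chi_\rho(\cdot-x)\chi_{4\rho}v$. The estimate used to prove (A4) then gives

$$\big\||D|^k\big(\chi_\rho(\cdot-x)v\big)\big\|_2\le C\big\||D|^k(\chi_{4\rho}v)\big\|_2+C\rho^{-k-1/2}\|\chi_{4\rho}v\|_1=O(\rho^{(1+b)/2}).$$

Since $\mathbb W$ is stationary, uniqueness implies that $\mathbb F(\cdot+x)-x$ has the law of $\mathbb F$. Similarly, $-\mathbb W(-\,\cdot)$ has the law of $\mathbb W$, so the right-continuous version of $-\mathbb F(-\,\cdot)$ has the law of $\mathbb F$.

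Stationarity and monotonicity give $\mathbb F(t)\to\pm\infty$ as $t\to\pm\infty$. Hence
$$\mathbb Q(x)=\inf\{t:\mathbb F(t)\ge x\}$$
is finite, and $\mathbb Q(x)-x$ is stationary. Monotone functions have countably many jumps, so by stationarity $\mathbb F$ and $\mathbb Q$ are almost surely continuous at zero. Reflection now shows that $\mathbb Q_\beta=\mathbb Q(0)$ is symmetric.

**The support has measure zero.** Let $\mathcal S$ be the support of $\mu=d\mathbb F$. Fix an integer $n>2k$. Let $\Delta_\rho$ be the $n$-th forward difference at zero with step $\rho$, and consider the event
$$\mathcal E_\rho=\{0,\rho,\dots,n\rho\in\mathcal S\}.$$
By stationarity and the continuity of translations in $L^1$,
$$\Pr(0\in\mathcal S,\ t\notin\mathcal S)=\mathbb E\int_0^1\mathbf 1\{x\in\mathcal S,\ x+t\notin\mathcal S\}\,dx\longrightarrow0\qquad(t\to0).$$
So $\Pr(\mathcal E_\rho)\to\Pr(0\in\mathcal S)$ as $\rho\to0$. Since $v$ vanishes on $\mathcal S$, we have $\Delta_\rho v=0$ on $\mathcal E_\rho$.

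Let $\Gamma$ be the kernel with symbol $(1-\chi(\xi))|\xi|^{-2k}$. Convolving $\mu=1+\mathbb W'+|D|^{2k}v$ with $\Gamma$ gives

$$
v=\Gamma*\mu-\Gamma*\mathbb W'+v_{\rm low},
$$

where $v_{\rm low}$ has a compactly supported Fourier transform. We consider the three terms as $\rho\to0$.

First, $v_{\rm low}$ is smooth, so $\Delta_\rho v_{\rm low}=O(\rho^n)$.

Second, by Fourier inversion the $n$-th difference of $\Gamma$ is everywhere bounded by $C\rho^{2k-1}$. For $|t|\ge2n\rho$ it is bounded by $C\rho^n|t|^{2k-n-1}$, by (A1) applied to $\Gamma^{(n)}$. For $|t|\ge1$ it is bounded by $\rho^n$ times a rapidly decreasing function. The measure $\mu$ is tempered. Also $\sup_{r\le1}\mu([-r,r])/r<\infty$ almost surely, by Lebesgue's differentiation theorem and stationarity. Summing over dyadic intervals gives $\Delta_\rho(\Gamma*\mu)=O(\rho^{2k})$ almost surely.

Third, by (2), the variable $\zeta_\rho=\rho^{-k-1/2}\Delta_\rho(\Gamma*\mathbb W')$ is centered normal. Its variance converges to

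$$
\frac1{2\pi}\int|e^{i\xi}-1|^{2n}|\xi|^{-2k-2}\,d\xi\ \in(0,\infty).
$$

As $2k>k+1/2$, the first two bounds imply that $\zeta_\rho\mathbf 1_{\mathcal E_\rho}\to0$ almost surely. Thus $\Pr(\mathcal E_\rho)\le\Pr(|\zeta_\rho|\le\eta)+o(1)$ for every $\eta>0$. Letting $\rho\to0$ and then $\eta\to0$ gives $\Pr(0\in\mathcal S)=0$. By stationarity and Fubini's theorem, $\mathcal S$ almost surely has measure zero.

**Continuity of the limit laws.** The function $\lambda$ of Section 5 is positive and finite. It is also 1-Lipschitz: if $\ell$ satisfies the defining inequality at $t$, then $\ell+|t-t'|$ satisfies it at $t'$.

The monotone function $\mathbb Q$ takes its values in the null set $\mathcal S$, so $\mathbb Q'=0$ almost everywhere. For any real $s$, the stationary process

$$x\longmapsto\mathbb Q(x)-x-s\,\lambda(\mathbb Q(x))$$

therefore has derivative $-1$ almost everywhere. Each of its level sets is then a null set. By Fubini's theorem,

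$$
\Pr\big(\mathbb Q_\beta-s\lambda(\mathbb Q_\beta)=r\big)=0\qquad\text{for all real }r\text{ and }s.\tag{A19}
$$

Taking $s=0$ shows that the law of $\mathbb Q_\beta$ is continuous. ∎

### A.6 Proofs of Theorems 2 and 3

**Theorem 2.** We have $(\widehat q-q)/h=\inf\{t:\mathbb F_N(t)\ge0\}$. Since $\mathbb Q$ is almost surely continuous at zero, (A18) implies that this converges to $\mathbb Q_\beta$. Likewise, $\mathbb F_N(0)\to\mathbb F(0)$. Moreover,

$$\Pr(\mathbb Q_\beta\le t)=\Pr(\mathbb F(t)\ge0)=\Pr(-\mathbb F(0)\le t).$$

By symmetry, $\mathbb F(0)$ has the law of $\mathbb Q_\beta$.

At distinct quantiles, the local empirical processes converge jointly to independent Brownian motions. Apply Section A.4 to all of them on the same probability space. Each limit is a function of its own Brownian motion, so the limits are independent. ∎

**Theorem 3.** Let $t_N=(\widehat q-q)/h$ and $\mu_N=d\mathbb F_N$. By (5),

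$$
\widehat\lambda/h=\inf\big\{\ell>0:\ \ell^{2\beta-1}\mu_N([t_N-\ell,t_N+\ell])^2\ge\widehat p/p_0\big\}.
$$

Work along a subsequence on which, almost surely, $t_N\to\mathbb Q_\beta$, $\mu_N\to\mu$ vaguely, and $\widehat p\to p_0$. Let $\lambda_0=\lambda(\mathbb Q_\beta)$. For $\ell>\ell'>\lambda_0$,

$$
\liminf_N\ \ell^{2\beta-1}\mu_N([t_N-\ell,t_N+\ell])^2\ge(\ell/\ell')^{2\beta-1}>1 .
$$

For $\ell<\ell'<\lambda_0$, the corresponding upper limit is at most $(\ell/\ell')^{2\beta-1}<1$. Hence $\widehat\lambda/h\to\lambda_0\in(0,\infty)$. This gives the order of the length of the interval, and shows that $(\widehat q-q)/\widehat\lambda\to\mathbb T_\beta$.

Taking $r=0$ in (A19) shows that $\mathbb T_\beta$ has no atoms. The coverage statement follows. ∎
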